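# When Does Token Editing Prevent Model Collapse?

Claude

*Autonomous unpublished manuscript*

## Abstract

Token-level editing (ToEdit; Zhu et al., 2025) builds semi-synthetic text by resampling the tokens to which a language model gives probability at least $p$. It was proposed as a remedy for model collapse, but its analysis concerns linear regression and assumes that editing dies out. We ask whether the actual algorithm prevents collapse, and whether this can be guaranteed when the models that run it are imperfect. We first show that editing can erase a corpus, even with an exactly retrained masked language model. We then bound the number of edits ever made by arbitrary autoregressive models in terms of their confident errors and their description lengths. The bound yields an audit that reads only the current corpus and the proposed model. Under this audit, with high probability, the fraction of a large corpus that is ever changed is at most $3(1-p)+O((1-p)^{3/2})$, which is below $3.6\%$ at $p=0.99$. This holds for any text, any number of generations and adversarially chosen models, and it bounds the test loss uniformly over generations. The constant $3$ is sharp for our audit, and no audit that accepts true models can achieve less than $2$. With exact autoregressive retraining no audit is needed, and the sharp bound is $1-p^2$.

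## 1 Introduction

Language models increasingly rewrite the text on which their successors are trained. When each generation learns from the output of the last, errors accumulate and the original distribution is lost (Shumailov et al., 2024). This is known as model collapse.

Zhu et al. (2025) proposed to edit text instead of generating it. Their method, ToEdit, resamples a token only when the model already predicts it with high confidence. The corpus keeps its size, the old version is overwritten, and no new human text is required.

The theory behind this proposal leaves its main mechanism open. In the algorithm, the tokens to be edited are selected by their values, every edit changes the context of later tokens, and a position can be edited again and again. The linear analysis has none of these features. Two questions remain. **(Q1)** Does repeated confidence-based editing prevent collapse for language models? **(Q2)** Can this be guaranteed without trusting the models and without knowing which tokens are human?

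We answer the first question with counterexamples and a matching positive result. Editing can destroy a corpus if the model becomes overconfident, memorizes earlier edits, or reads the text to the right of the edited token. A single inequality shows that editing exhausts itself once these three things are excluded. The inequality also answers the second question, because its terms can be checked one pass at a time with no record of the past.

**Contributions.**

- We exhibit three ways in which token editing collapses. One of them separates masked from autoregressive models, even when both are fitted exactly (§3).
- We prove an edit budget that holds for every finite corpus and every adaptive sequence of autoregressive models. It gives an audit under which the corpus, its small subdomains and the test loss stay controlled for all generations (§4).
- We show that calibrated models fixed in advance need no audit, and we prove matching lower bounds (§5).

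## 2 Background

In linear regression with $T$ samples in dimension $d$ and noise variance $\sigma^2$, replacing all labels in each generation gives test error $n\sigma^2d/(T-d-1)$ at generation $n$ (Dohmatob et al., 2024). Keeping all past data makes the error bounded (Gerstgrasser et al., 2024). This extends to regular parametric models (Dey & Donoho, 2024; Barzilai & Shamir, 2025). For Gaussian estimation with accumulating data, Turgeman & Tirer (2026) determine exactly how much fresh real data gives consistency. These results use a growing dataset and a correctly specified model.

For editing, Zhu et al. (2025) state the bound $2\sigma^2d/(T-d-1)$ in the same linear model. Their proof treats the edit masks as independent of the label noise and as pairwise disjoint, so no label is edited twice. A refinement assumes that the masks shrink geometrically, an assumption criticized by Schaeffer et al. (2025). We work with the token algorithm itself and derive the exhaustion of edits. Appendix B gives further comparisons.

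## 3 Collapse Under Token Editing

### 3.1 The Editing Operation

*Setup.* A corpus is a string $x\in V^T$ over a finite vocabulary $V$. Logarithms are natural. Throughout,
$$0.9\le p<1,\qquad \varepsilon=1-p,\qquad \lambda=\sqrt{\varepsilon}.$$
Zhu et al. use $p=0.99$.

An *editor* $Q$ is any map from prefixes $x_{<t}$ to distributions $Q(\cdot\mid x_{<t})$ on $V$. Position $t$ is *confident* if some token $a_t$ has $Q(a_t\mid x_{<t})\ge p$. A confident position is a *hit* if $x_t=a_t$ and a *miss* otherwise.

A *pass* of ToEdit redraws every hit independently from $Q(\cdot\mid x_{<t})$ and keeps all other tokens. Contexts are read from the corpus as it stood before the pass.

Let $r_t$ be the probability that a redraw at position $t$ would differ from $a_t$. At positions that are not confident, put $r_t=0$ and let $a_t$ be a fixed default token. Thus $0\le r_t\le\varepsilon$. The results of §4 use only this inequality and the fact that $a_t$ and the redraw distribution are functions of $x_{<t}$. They therefore also cover top-$k$ and nucleus sampling.

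### 3.2 Why Can Editing Fail?

**Finding I: A frozen editor can erase the corpus, even if it is the true model.** Let the tokens be independent, equal to $a$ with probability $p$ and to $b$ otherwise. Use this law as the editor in every pass. Each $a$ turns into $b$ with probability $\varepsilon$ per pass, and no $b$ ever changes. The corpus almost surely ends as $b\,b\cdots b$. The expected number of hits after $n$ passes is $p^{n+1}T$, so a geometric decline in editing is compatible with total collapse.

**Finding II: A memorizing editor can erase the corpus without making an error.** In each generation, let the editor store the current corpus. At position $t$ it gives probability $p$ to the stored token and spreads the rest evenly. Every position is a hit in every pass. Each token performs a lazy random walk on $V$, and the law of the corpus converges to uniform noise.

**Finding III: A masked language model can erase the corpus, even if it is retrained exactly.** Suppose that the threshold test and the redraw condition on all other tokens $x_{-t}$.

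**Proposition 1.** *For every $T$ and $\eta\in(0,1)$ there is a law $P_0$ on $V^T$, with $|V|=T+2$, that gives probability at least $1-\eta$ to the text $a\,a\cdots a$ and has the following property. Let $P_n$ be the law after $n$ passes. Let pass $n$ treat only the position $t\equiv n \pmod T$, using the exact conditional $P_{n-1}(\cdot\mid x_{-t})$. Then for all large $n$, the expected number of positions holding $a$ is at most $p/\varepsilon$.*

At $p=0.99$, at most $99$ such tokens remain on average, however long the text. With autoregressive conditionals and the same schedule, each token survives forever with probability at least $p^2$ (Theorem 5).

### 3.3 Proposed Strategy

Edits plant errors in the places where the model is confident. An editor that returns to those places will meet the errors, unless it can tell where they are. It can tell by remembering them, as in Finding II, or by reading a record elsewhere in the text, as in Finding III. We therefore use autoregressive editors, measure their confident errors, and charge them for their description length.

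## 4 Audited Token Editing

### 4.1 Method

Define the *score* of an editor on a corpus by
$$A(Q,x)=\sum_{t=1}^T r_t\Big(1-\frac{\mathbf 1\{x_t\ne a_t\}}{\varepsilon}\Big).\tag{1}$$
It is nonnegative exactly when the miss rate, weighted by $r_t$, is at most $1-p$. It comes from the forward pass that ToEdit already makes.

Editors are taken from a countable library with description lengths $K(Q)$ satisfying
$$\sum_Q e^{-K(Q)}\le \tfrac12 .$$
For example, an editor with a prefix-free description of $B$ bits can be given $K=(B+1)\log2$. The library is arbitrary, provided that it is fixed before any editing randomness is drawn.

**The audit.** Apply a proposed editor $Q$ to the current corpus $x$ only if
$$A(Q,x)\ \ge\ K(Q)/\lambda.\tag{2}$$

The audit needs no human reference text, provenance labels or generation counter. Two observations show that it is not vacuous.

First, accurate editors earn a large score. If $x$ is random and $\pi_t=\Pr(x_t=a_t\mid x_{<t})$, then
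$$\mathbb E\,A(Q,x)=\frac1\varepsilon\sum_t\mathbb E\big[r_t(\pi_t-p)\big].$$
For illustration, take $p=0.99$ and $10^{12}$ tokens, a tenth of which are confident with $r_t=1-\pi_t=0.002$. The expected score is $1.6\times10^8$.

Second, $K$ need not count parameters. Train a network from scratch in one sweep through the current corpus, in corpus order. At position $t$, use the probabilities computed before the update on that token. These are a function of $x_{<t}$, so the whole training run is one editor, described by its program and seed. A 100 kB program has a threshold below $6\times10^6$ at $p=0.99$, whatever the size of the network. A model that existed before editing began can likewise be given a short name.

### 4.2 Theoretical Analysis

**Notation and Preliminaries.** Put
$$\psi(u)=e^u-1-u,\qquad \kappa=\frac{\lambda+\varepsilon}{2}-\log(1-\lambda),\qquad \gamma_{\max}=\log\Big(\frac1\lambda-\frac32\Big),$$
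and
$$b(p)=\tfrac23\,\psi\big(\tfrac32\lambda+\kappa\big).$$
Since $\kappa=\frac32\lambda+O(\varepsilon)$, we have $b(p)=3\varepsilon+O(\varepsilon^{3/2})$. Numerically, $b(0.99)<0.036$.

**Iterative Editing Process.** Start from any corpus $x^0$. The $k$-th applied pass uses an editor $Q_k$ and fresh randomness to turn $x^{k-1}$ into $x^k$. The choice of $Q_k$ may depend on the entire history, and may be made by an adversary who knows every earlier edit. Let $C_{n,t}$ be the number of times that position $t$ changes in the first $n$ passes, and let $C_n=\sum_tC_{n,t}$. Then $x^n$ differs from $x^0$ in at most $C_n$ positions.

**Test Error.** For a law $P$ of human documents of length $L$ and a model $f$ on $V^L$, put
$$E_{\rm test}(f)=-\tfrac1L\,\mathbb E_{X\sim P}\log f(X).$$

### 4.3 Drift and Test Error Under Editing

The first theorem holds with or without the audit. All proofs are in Appendix A.

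**Theorem 2 (Edit budget).** *Fix $x^0$, weights $\gamma_1,\dots,\gamma_T\in[0,\gamma_{\max}]$ and $\delta\in(0,1)$. However the editors are chosen, with probability at least $1-\delta$ the following holds for all $n$ simultaneously:*
$$\sum_t\gamma_tC_{n,t}\ \le\ \lambda\sum_t\psi(\gamma_t+\kappa)+\sum_{k=1}^n\Big(K(Q_k)-\lambda A(Q_k,x^{k-1})\Big)+\log\frac1\delta .\tag{3}$$

The first term on the right is a budget shared by all generations. Edits beyond it must be paid for by negative scores, as in Finding I, or by description length, as in Finding II. The audit makes every summand of the second term nonpositive.

**Theorem 3 (No collapse).** *Suppose that every applied pass satisfies (2). Each of the following holds with probability at least $1-\delta$.*

*(a) The total number of changes satisfies*
$$\sup_n\frac{C_n}{T}\ \le\ \Delta:=b(p)+\frac{2\log(1/\delta)}{3\lambda T}.$$

*(b) For a set $R$ of $\rho T$ positions and a number $\gamma\in(0,\gamma_{\max}]$, both fixed before editing,*
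$$\sup_n\frac1{|R|}\sum_{t\in R}C_{n,t}\ \le\ \frac\lambda\gamma\Big[\psi(\gamma+\kappa)+\Big(\frac1\rho-1\Big)\psi(\kappa)\Big]+\frac{\log(1/\delta)}{\gamma|R|}.$$

Part (b) protects coverage: the budget cannot be concentrated on a small domain, although the audit does not know that the domain exists. For fixed $\rho$ and $\gamma=\kappa/\sqrt\rho$, the main term is asymptotic to $\frac32(1+\rho^{-1/2})\varepsilon$ as $p\to1$. For $p=0.99$, $\rho=0.01$ and $\gamma=1$, it is below $0.24$. A domain holding $1\%$ of a large corpus thus keeps more than three quarters of its tokens forever.

**Theorem 4 (Test error).** *Let $x^0$ consist of $N$ independent documents from any law $P$ on $V^L$, and suppose that every applied pass satisfies (2). Let $\mathcal F$ be a finite class of models such that changing one token changes $\log f$ by at most $\Lambda$, for every $f\in\mathcal F$. Let $\hat f_n$ maximize the likelihood of $x^n$ over $\mathcal F$. With probability at least $1-2\delta$,*
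$$\sup_nE_{\rm test}(\hat f_n)\ \le\ \min_{f\in\mathcal F}E_{\rm test}(f)+2\Lambda\Delta+\Lambda\sqrt{\frac{2\log(2|\mathcal F|/\delta)}{N}}.$$
*Every finite class can be smoothed so that $\Lambda=\log(|V|/\varepsilon)$, while raising the test error of each member by at most $\log(1/p)$.*

Unlimited editing therefore costs $O(\varepsilon\log(|V|/\varepsilon))$ per token, apart from terms that vanish as $N$ grows. The class may be misspecified, the context may be arbitrarily long, and the editors need not belong to the class.

## 5 Ablations

### 5.1 Removing the Audit

For well-behaved models, unmodified ToEdit limits itself.

**Theorem 5.** *Let $x^0$ have any law $P_0$ on $V^T$, let $P_n$ be the law of $x^n$, and apply no audit.*

*(a) If the editors $Q_1,Q_2,\dots$ are fixed in advance and $\mathbb E A(Q_k,x^{k-1})\ge0$ for all $k$, then $\sup_n\mathbb E\,C_n\le b(p)T$.*

*(b) Suppose that pass $n$ uses the exact conditionals $P_{n-1}(\cdot\mid x_{<t})$, on all positions or on a prescribed subset. Then $\sup_n\mathbb E\,C_{n,t}\le1-p^2$ for every $t$.*

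*(c) In (b), suppose that all positions are treated and that the largest next-token probability under $P_0$ is $q\in[p,1)$. Then at most $n_*=1+\log_2(\log p/\log q)$ passes change anything, and $P_n(x)\ge p^{\,n_*T}P_0(x)$ for all $n$ and $x$. In particular, $\mathrm{KL}(P_0\|P_n)/T\le n_*\log(1/p)$.*

The score condition in (a) holds whenever each editor's confidence is calibrated on the corpus it edits, since then $\mathbb EA=\sum_t\mathbb E[r_t(1-r_t/\varepsilon)]\ge0$. Editors fixed in advance include the one-sweep training runs of §4.1, whose weights are relearned from every new corpus. In (b), $P_0$ may be a mixture over unknown languages. The editor is then the Bayesian learner that knows the prior and the protocol and learns from the finite corpus.

### 5.2 Changing the Audit

**Theorem 6 (Sharpness).** *Fix $p$ and $\eta>0$. The following hold over a binary vocabulary, with probability tending to one as $T\to\infty$.*

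*(a) For a suitable corpus and a library whose size and description lengths do not depend on $T$, some sequence of editors satisfies (2) in every pass and changes at least $(1-p^3-\eta)T$ tokens.*

*(b) Replace (2) by any test of $(Q,x)$ with the following property: for each fixed i.i.d. model $Q$ with confidence above $p$, it accepts with probability tending to one when $x\sim Q$. Then, for a suitable random corpus, some accepted sequence changes at least $(1-p^2-\eta)T$ tokens.*

Since $1-p^3\sim3\varepsilon$, the leading constant in Theorem 3(a) is exact. Since $1-p^2\sim2\varepsilon$, no audit that accepts true models improves on it by more than an asymptotic factor of $3/2$. The example in (b) also shows that Theorem 5(b) is sharp for every $p$.

## 6 Conclusion

A confidence threshold alone does not prevent model collapse. It does so when the editors are autoregressive and their confident predictions are accurate enough to pay for their description length. This condition can be checked on the current corpus. Under it, all generations together change at most about $3(1-p)$ of the tokens, and the test loss stays bounded. The same theorem limits the method: repeated editing by such models cannot supply more than this fraction of new text.

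## A Proofs

### A.1 Proof of Theorem 2

We reveal the randomness one position at a time, across all generations. For a fixed sequence of editors, the whole history of a prefix is determined without the randomness of the next position. That position then faces a deterministic schedule of predictions, which the following lemma handles.

**Lemma 7.** *Let $0\le\gamma\le\gamma_{\max}$ and fix $Y_0\in V$. For $k=1,\dots,n$, fix a token $a_k$, a rate $r_k\in[0,\varepsilon]$ and a law $\nu_k$ on $V\setminus\{a_k\}$. Let $(Y_k)$ be the Markov chain in which, if $Y_{k-1}=a_k$, then with probability $r_k$ the token $Y_k$ is drawn from $\nu_k$. In all other cases $Y_k=Y_{k-1}$. Let $J_k$ count the changes in the first $k$ steps. Then*
$$\mathbb E\exp\Big(\gamma J_n+\lambda\sum_{k=1}^nr_k\big(1-\mathbf 1\{Y_{k-1}\ne a_k\}/\varepsilon\big)\Big)\le\exp\big(\lambda\psi(\gamma+\kappa)\big).$$

*Proof.* Put $\beta=1/\lambda=\lambda/\varepsilon$ and $z=e^\gamma$, so that $1\le z\le\beta-\frac32$. Define
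$$s_k=\sum_{j\le k}r_j,\qquad m_k=\prod_{j\le k}(1-r_j),\qquad M_k=\sum_{j\le k}r_j\mathbf 1\{Y_{j-1}\ne a_j\},$$
$$u_k(y)=\mathbb E\big[z^{J_k}e^{-\beta M_k}\mathbf 1\{Y_k=y\}\big],\qquad W_k=\sum_yu_k(y).$$
The expectation in the lemma equals $e^{\lambda s_n}W_n$. By the Markov property,
$$u_k(a_k)=(1-r_k)\,u_{k-1}(a_k),\qquad u_k(y)=e^{-\beta r_k}u_{k-1}(y)+zr_k\nu_k(y)\,u_{k-1}(a_k)\quad(y\ne a_k).\tag{4}$$

*Step 1: no token regains weight.* For $0\le r\le\varepsilon$ we have $\beta^2r\le1$. Hence
$$e^{-\beta r}+zr\ \le\ 1-\beta r+\tfrac12\beta^2r^2+zr\ \le\ 1-r\big(\beta-\tfrac12-z\big)\ \le\ 1-r .$$
Induction in (4) now gives $u_k(y)\le m_k$ for all $y$ and $k$.

*Step 2: the total weight.* Summing (4) over $y$ gives
$$W_k=e^{-\beta r_k}W_{k-1}+\big(1-r_k+zr_k-e^{-\beta r_k}\big)u_{k-1}(a_k).$$
The coefficient in parentheses is nonnegative because $z\ge1$. Insert Step 1 and subtract $m_k=(1-r_k)m_{k-1}$:
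$$W_k-m_k\le e^{-\beta r_k}(W_{k-1}-m_{k-1})+zr_km_{k-1}.$$
Since $W_0=m_0=1$ and $m_k\le e^{-s_k}$,
$$W_n\le e^{-s_n}+z\sum_{k=1}^nr_k\exp\big(-s_{k-1}-\beta(s_n-s_k)\big).\tag{5}$$

*Step 3: comparison with an integral.* Let $c_k=(s_{k-1}+s_k)/2$. The exponent in the $k$-th summand of (5) equals
$$-s_n-(\beta-1)(s_n-c_k)+\tfrac12(1+\beta)r_k ,$$
and its last term is at most $(\lambda+\varepsilon)/2$. By convexity,
$$r_k\,e^{-(\beta-1)(s_n-c_k)}\le\int_{s_{k-1}}^{s_k}e^{-(\beta-1)(s_n-s)}\,ds .$$
Put $v=(\beta-1)s_n$. These integrals sum to $(1-e^{-v})/(\beta-1)$. Moreover, $ze^{(\lambda+\varepsilon)/2}/(\beta-1)=\lambda e^{\gamma+\kappa}$. Therefore
$$W_n\le e^{-s_n}\big[1+\lambda e^{\gamma+\kappa}(1-e^{-v})\big].$$

*Step 4: the worst schedule.* Use $(1-\lambda)s_n=\lambda v$ and $\log(1+y)\le y$ to get
$$\log\big(e^{\lambda s_n}W_n\big)\le\lambda\big[-v+e^{\gamma+\kappa}(1-e^{-v})\big].$$
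The bracket is concave in $v$. Its maximum is attained at $v=\gamma+\kappa$ and equals $\psi(\gamma+\kappa)$. ∎

**Fixed editors.** Let $U_{k,t}$ be independent uniform variables. Realize the output of pass $k$ at position $t$ as a function of $Q_k$, $x^{k-1}_{\le t}$ and $U_{k,t}$. Every finite sequence of editors then defines a trajectory on the same probability space.

Fix a sequence $\mathbf Q=(Q_1,\dots,Q_n)$, and let $\mathcal G_t=\sigma(U_{k,s}:k\le n,\ s\le t)$. By induction on $k$, every prefix $x^k_{\le t}$ is $\mathcal G_t$-measurable. So the predicted tokens, rates and replacement laws at position $t$, in all $n$ passes, are $\mathcal G_{t-1}$-measurable. The variables $U_{1,t},\dots,U_{n,t}$ are independent of $\mathcal G_{t-1}$. Conditionally on $\mathcal G_{t-1}$, the sequence $x_t^0,\dots,x_t^n$ is therefore a chain as in Lemma 7.

Let $A_t$ be the contribution of position $t$ to $\sum_kA(Q_k,x^{k-1})$, and put
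$$Z_t=\gamma_tC_{n,t}+\lambda A_t-\lambda\psi(\gamma_t+\kappa).$$
Then $Z_t$ is $\mathcal G_t$-measurable, and the lemma gives $\mathbb E[e^{Z_t}\mid\mathcal G_{t-1}]\le1$. With $Z(\mathbf Q)=\sum_tZ_t$, the tower property yields
$$\mathbb E\,e^{Z(\mathbf Q)}\le1.\tag{6}$$

**Adaptive editors.** By Markov's inequality,
$$\Pr\Big(Z(\mathbf Q)>\sum_kK(Q_k)+\log\tfrac1\delta\Big)\le\delta\prod_ke^{-K(Q_k)}.$$
Summed over all nonempty finite sequences, the right side is at most $\delta\sum_{n\ge1}2^{-n}=\delta$. Outside an event of this probability, (3) holds for every finite sequence at once. In particular, it holds for every initial segment of the sequence actually chosen. For $n=0$ it is trivial. ∎

### A.2 Proof of Theorem 3

Under (2), the sum over $k$ in (3) is nonpositive. For (a), take $\gamma_t=\frac32\lambda$ for all $t$ and divide by $\frac32\lambda T$. This weight is allowed, because $\lambda\le10^{-1/2}$ gives
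$$e^{3\lambda/2}<1.61<\sqrt{10}-\tfrac32\le\tfrac1\lambda-\tfrac32 .$$
For (b), take $\gamma_t=\gamma$ on $R$ and $\gamma_t=0$ elsewhere, and divide by $\gamma|R|$. ∎

### A.3 Proof of Theorem 4

Let $\ell_n(f)$ be the per-token log loss of $f$ on $x^n$. Apply Theorem 3(a) conditionally on $x^0$. With probability at least $1-\delta$,
$$|\ell_n(f)-\ell_0(f)|\le\Lambda\Delta\qquad\text{for all } n \text{ and } f .$$

Two documents differ in at most $L$ tokens, so $-\frac1L\log f$ ranges over an interval of length at most $\Lambda$. By Hoeffding's inequality and a union bound, with probability at least $1-\delta$,
$$|\ell_0(f)-E_{\rm test}(f)|\le g:=\Lambda\sqrt{\log(2|\mathcal F|/\delta)/(2N)}\qquad\text{for all } f .$$
On both events, every $f\in\mathcal F$ satisfies
$$E_{\rm test}(\hat f_n)\le\ell_n(\hat f_n)+\Lambda\Delta+g\le\ell_n(f)+\Lambda\Delta+g\le E_{\rm test}(f)+2\Lambda\Delta+2g .$$

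To smooth a model $f$, draw a document from it and independently replace each token, with probability $\varepsilon$, by a uniform token. Call the resulting law $\tilde f$. The single-token noise kernel has all entries in $[\varepsilon/|V|,1]$, so changing one token changes $\log\tilde f$ by at most $\log(|V|/\varepsilon)$. Also $\tilde f\ge p^Lf$, which gives $E_{\rm test}(\tilde f)\le E_{\rm test}(f)+\log(1/p)$. ∎

### A.4 Proof of Theorem 5

**(a)** Apply (6) conditionally on $x^0$, with $\gamma_t=\frac32\lambda$. Jensen's inequality gives $\mathbb EZ(\mathbf Q)\le0$, that is,
$$\mathbb E\,C_n\le b(p)T-\tfrac23\sum_{k\le n}\mathbb EA(Q_k,x^{k-1}).$$

**(b)** For a law $\mu$ on $V$, put
$$\varphi(\mu)=\min\{1-\max_y\mu(y),\ 1-p^2\}.$$
This function is concave and takes values in $[0,1-p^2]$. Fix $t$ and let $\Phi_n=\mathbb E\,\varphi\big(P_n(\cdot\mid x^n_{<t})\big)$.

Let $\mu$ and $\mu'$ be the laws of $x^{n-1}_t$ and $x^n_t$, both conditional on the old prefix $x^{n-1}_{<t}$. If the position is untreated or not confident, then $\mu'=\mu$ and the token does not change. Otherwise $\mu(a_t)=h\ge p$ and $\mu'(a_t)=h^2>\frac12$, so
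$$\varphi(\mu')-\varphi(\mu)=(1-h^2)-(1-h)=h(1-h).$$
In both cases, $\varphi(\mu')-\varphi(\mu)$ is the conditional probability that the token changes.

Given the old prefix, the new prefix is independent of $x^n_t$. Hence $P_n(\cdot\mid x^n_{<t})=\mathbb E[\mu'\mid x^n_{<t}]$, and concavity gives
$$\Phi_n\ \ge\ \mathbb E\varphi(\mu')=\Phi_{n-1}+\Pr(x^n_t\ne x^{n-1}_t).$$
Summing over $n$ proves the claim.

**(c)** Let $q_n$ be the largest next-token probability under $P_n$, over prefixes of positive probability. The largest entry of each $\mu'$ above is either below $p$ or at most $q_{n-1}^2$. The conditionals of $P_n$ are averages of such laws. So $q_n\ge p$ implies $q_n\le q_{n-1}^2$, and by induction $p\le q^{2^n}$.

Pass $n+1$ can change a token only if $q_n\ge p$, so at most $n_*$ passes can do so. Each of them leaves any given corpus unchanged with probability at least $p^T$. This gives the lower bound on $P_n(x)$, and the bound on the divergence follows. ∎

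### A.5 Proof of Theorem 6

**(a)** Let $x^0=a\,a\cdots a$. Fix $m\ge3$ and form $m$ disjoint blocks of $\lfloor T/m\rfloor$ positions. For $k=1,\dots,m$, let $Q_k$ give probability $p$ to $a$ on those of the blocks $k-2,k-1,k$ that exist, and let it be uniform elsewhere. Set $K(Q_k)=\log(2m)$.

After $j$ passes over a block, its fraction of misses converges in probability to $1-p^j$. By (1), its contribution to the next score, divided by $T/m$, converges to $\varepsilon-(1-p^j)$. For $j=0,1,2$ these limits are $\varepsilon$, $0$ and $-p\varepsilon$.

The normalized scores of passes $1$ and $2$ thus tend to $\varepsilon$, and those of later passes tend to $\varepsilon^2$. The threshold in (2) is constant, so all $m$ passes are accepted with probability tending to one. The first $m-2$ blocks receive three passes each. The changed fraction therefore converges to at least $(1-2/m)(1-p^3)$. Take $m$ large.

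**(b)** Fix $q\in(p,1)$ and $m\ge1$. Let the tokens be independent with $\Pr(a)=q_0:=q^{2^{-m}}$, and use the exact law as the editor in each pass. After $k\le m+1$ passes, the tokens are independent with $\Pr(a)=q_0^{2^k}$.

Each of these $m+1$ passes presents the test with a true model of confidence at least $q$. All are accepted with probability tending to one. The changed fraction converges to $q_0-q^2$, which approaches $1-p^2$ as $m\to\infty$ and $q\downarrow p$. ∎

### A.6 Proof of Proposition 1

**The language.** Let $V=\{a\}\cup\{0,1,\dots,T\}$. Given distinct positions $t_1,\dots,t_j$ with $j\ge0$, put $t_0=0$. Form the text with $x_{t_i}=t_{i-1}$ for $1\le i\le j$ and with $a$ elsewhere. Call such a text a *chain*. It determines its list, because $t_i$ is the unique position holding the token $t_{i-1}$.

If $x$ is a chain with $x_t=a$, let $x+t$ be the chain obtained by appending $t$ to the list. Let $P_0$ put mass $1-\eta$ on $a\,a\cdots a$ and spread mass $\eta$ evenly over all chains.

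We claim that two chains that differ only at position $t$ have the form $x$ and $x+t$. Suppose first that neither holds $a$ at $t$. Read the list from the token $0$ onward, using only positions other than $t$. In both chains the reading is the same, and it stops at the predecessor of $t$. The chains then agree at $t$, a contradiction. So one of them holds $a$ at $t$. It does not contain the token $t$, and hence neither does the other. Thus $t$ is the last entry of the other list, which proves the claim.

**The passes stop.** By the claim, a pass at $t$ acts separately on the disjoint pairs $\{x,x+t\}$ and fixes every other chain. Consider a pair with masses $u\ge v$, and put $h=u/(u+v)$. If $h<p$, nothing happens. If $h\ge p$, then $u\ge9v$, and mass $d=u(1-h)=hv$ moves from the heavier chain to the lighter one.

Both new masses are at least $v$. So every chain always has mass at least $w$, the smallest mass of a chain under $P_0$. Each move lowers $\sum_xP_n(x)^2$ by
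$$2d(u-v-d)\ \ge\ 2pv\cdot7v\ \ge\ w^2 .$$
Only finitely many moves can occur, so $P_n$ is eventually equal to a fixed law $P$.

**The final law.** Every position is treated infinitely often, so no pair admits a move under $P$. Hence $P(x+t)>(\varepsilon/p)P(x)$ for every chain $x$ with $x_t=a$. Each chain with a nonempty list equals $x+t$ for exactly one pair $(x,t)$. Summing over all pairs gives
$$1\ \ge\ \sum_{(x,t):\,x_t=a}P(x+t)\ \ge\ \frac\varepsilon p\ \mathbb E_P\,\#\{t:x_t=a\}.\qquad∎$$

## B More Related Work

Bertrand et al. (2023) and Seddik et al. (2024) obtain stability by mixing enough real data into each generation. Feng et al. (2024) use a verifier, Fu et al. (2025) let the model verify its own samples, and Mitchell (2026) filters generated text by entropy rate. Those methods mix or select generated samples. Our guarantee concerns a single corpus that is repeatedly overwritten, and it allows the models to be chosen by an adversary. We know of no earlier bound, uniform over generations, for iterated confidence-based editing of sequences.

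The editing operation is due to Zhu et al. (2025). The union bound over descriptions in A.1 is the Occam argument of Blumer et al. (1987). Treating a training run as one short sequential predictor is the prequential idea of Dawid (1984), applied to neural networks by Blier & Ollivier (2018). Inequality (3) resembles the second law under feedback control (Sagawa & Ueda, 2010), where information pays for a gain that is otherwise impossible, though we use no result from that theory. The step from Theorem 3 to Theorem 4 is a standard robustness argument.

## C Discussion

### C.1 Why Not Simply Count the Edits?

A single owner with a complete log could stop after a fixed number of changes. A corpus that passes through many hands has no such log, and each party sees only the text it receives. Theorem 3 shows that their separate checks still enforce one global budget.

### C.2 What Is Not Claimed?

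We do not show that editing improves a model, and we report no experiments. The adversary chooses the editors, but the audit and the random draws are carried out faithfully. Edits are substitutions, and the corpus keeps one order across generations. A network trained for several epochs or on shuffled data is covered, but its weights then count toward $K$. Theorem 4 gives the dependence on $1-p$ and on the number of generations. Its numerical value is loose for large vocabularies at $p=0.99$, and the smoothed likelihood need not be efficiently computable.
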